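# When Does a Design Admit a Neyman Standard Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the designs they were made for, robust and clustered standard errors are conservative under heterogeneous treatment effects and asymptotically exact under constant effects. We ask which known sampling and assignment designs admit *any* standard error with both properties, for the Horvitz–Thompson estimator with bounded outcomes. Say that two units conflict if a potential outcome of one can never be observed together with a potential outcome of the other. Under bounded-degree dependence and overlap conditions, such a standard error exists if and only if the $n$ units can be divided into clusters of size $o(n)$ with $o(n)$ conflicts between clusters. Otherwise, no valid confidence interval of any form attains the length of the oracle normal interval at all populations with zero effects. We then drop the restrictions on dependence and give an outcome-adaptive confidence set with finite-sample coverage for every known design with positive observation probabilities. If all units are observed and each is treated with probability one half, a standard error with both properties exists whenever the estimator is uniformly consistent in mean square. This fails for every other common treatment probability.

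## 1. Introduction

Suppose you know exactly how your sample was drawn and how treatment was assigned, but the process has no obvious clusters. Treated sites had to be kept apart, say, or exposure spreads along a network of friends. Is there a standard error that will do for you what the clustered standard error does in a village-level experiment?

Abadie, Athey, Imbens, and Wooldridge (2023; henceforth AAIW) make precise what it does. In their model of clustered sampling and assignment, the cluster variance is never too small in large samples, and it is correct when treatment effects do not vary. Neyman (1923) found the same two properties under complete randomization. We call a standard error that has both a *Neyman standard error*. Together, the properties mean that allowing for heterogeneous effects costs nothing when there is no heterogeneity. AAIW start from a given partition of the population and leave other sampling and assignment processes to future work.

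Several variance estimators are available for general designs. Aronow and Samii (2017) and Harshaw, Middleton, and Sävje (2026) estimate upper bounds that need not be tight under constant effects. Kernel estimators can be too small under heterogeneous effects (Leung, 2022; Yap, 2026). Chattopadhyay and Imbens (2024) obtain upward-biased estimators by imputing the missing outcomes.

The closest work is Klosin and Roth (2026). They introduce the graph of potential outcomes that cannot be observed jointly and build a Neyman-type estimator from its connected components. For a connected graph, they propose a version based on a partition. They also show that the only valid quadratic estimator that is then exactly unbiased under the sharp null is a trivial one. That result leaves room for estimators that are exact only in large samples, and for bootstraps, pretests, and intervals built on other point estimators.

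This article makes three contributions. The first is a necessary and sufficient condition that covers all such procedures. For designs with bounded-degree dependence and overlap, a Neyman standard error exists if and only if almost all conflicts between units can be enclosed in clusters that each hold a vanishing share of the population. Sufficiency follows the idea of Klosin and Roth. Necessity is our main result. When no such clusters exist, heterogeneous effects can raise the variance while leaving no consistently detectable trace in the data. Within this class of designs, therefore, whenever any method has Neyman's two properties, a clustering method has them too.

The second contribution is a confidence set with finite-sample coverage under arbitrary dependence, given a known design and a bound on the outcomes. Its width is the sum of a simulated tail mean and a remainder proportional to the worst-case *variance* of the estimator. This is the form of an empirical Bernstein bound (Maurer and Pontil, 2009). Sandoval et al. (2026) and Freidling (2026) give finite-sample intervals for particular designs. Chen, Valiant, and Valiant (2020) allow arbitrary designs, but their error bounds do not adapt to the outcomes.

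The third contribution concerns designs in which everyone is observed and treated with probability one half. Here, the standard deviation of Fisher's randomization distribution is a Neyman standard error as soon as the estimator is uniformly consistent in mean square. No condition on joint probabilities or higher moments is needed. For any other common treatment probability, some design has no Neyman standard error at all.

## 2. A Framework for General Designs

### 2.1. A Sequence of Populations

A population has $n$ units with fixed potential outcomes $y_i(1)$ and $y_i(0)$. The unit-level effects are $\tau_i=y_i(1)-y_i(0)$, and $\tau$ is their average. Asymptotic statements refer to a sequence of designs with $n\to\infty$, whose index we suppress. A population is *bounded* if $|y_i(w)|\le1$ for all $i$ and $w$.

We call each pair $j=(i,w)$ a *cell* and collect the outcomes in a vector $x\in\mathbb R^{2n}$, with $x_{(i,1)}=y_i(1)$ and $x_{(i,0)}=-y_i(0)$. Thus $\tau=\sum_jx_j/n$.

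### 2.2. The Sampling and Assignment Process

Let $R_i$ indicate that unit $i$ is sampled and $W_i$ that it is treated. The *design* is the joint distribution of $\omega=(R_i,W_i)_{i\le n}$. It is known and does not depend on $x$. The researcher sees $\omega$ and the values $x_j$ with $I_j=1$, where
$$I_{(i,1)}=R_iW_i,\qquad I_{(i,0)}=R_i(1-W_i).$$
Write $\pi_j=E[I_j]$ and $\pi_{jl}=E[I_jI_l]$. We assume $\pi_j>0$ throughout. The design is *balanced* if $R_i=1$ and $\Pr(W_i=1)=1/2$ for every $i$.

The Horvitz–Thompson estimator is
$$\widehat\tau=\frac1n\sum_j\frac{I_jx_j}{\pi_j}.$$
It equals the least squares estimator when the probabilities are common across units and both arms have fixed sample sizes.

Let $\xi_j=I_j/\pi_j-1$. The covariance matrix $\Omega$ of $\xi$ has entries $\Omega_{jl}=\pi_{jl}/(\pi_j\pi_l)-1$. Because $\widehat\tau-\tau=\xi'x/n$, the standard deviation of $\widehat\tau$ is
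$$s=s(x)=(x'\Omega x)^{1/2}/n.$$
Let $\Lambda$ be the largest eigenvalue of $\Omega$, and let $\rho=\Lambda/n$. Each unit has a cell with $\pi_j\le1/2$, so $\Lambda\ge1$. The largest value of $s^2$ over populations with mean squared outcome one is $2\rho$. In particular, $s^2\le2\rho$ for bounded populations. If $G$ equal clusters are fully observed and assigned by independent fair coins, then $\rho=2/G$.

### 2.3. What We Ask of a Standard Error

Standard errors and intervals may be arbitrary functions of the data, the design, and independent simulation noise. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$.

A statistic $\widehat s\ge0$ is a *Neyman standard error* if, along every sequence of bounded populations,
$$\widehat s\ge s-o_p(\sqrt\rho),$$
and if $\widehat s=s+o_p(\sqrt\rho)$ along every such sequence with constant effects.

An interval is *valid* if its coverage has limit inferior at least $1-\alpha$ along every sequence of bounded populations. It has *oracle length* if its length is at most $2zs+o_p(\sqrt\rho)$ along every such sequence with constant effects.

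Because these requirements apply to every sequence, they hold uniformly over the relevant populations.

## 3. Conflicts and Clusters

### 3.1. The Conflict Graph

Two cells are *incompatible* if $\pi_{jl}=0$. The two cells of a unit are always incompatible. Two distinct units *conflict* if a cell of one is incompatible with a cell of the other. The resulting graph is the unit-level version of the graph of Klosin and Roth (2026).

A sequence of designs is *clusterable* if there are partitions of the units such that the largest cluster has $o(n)$ units and only $o(n)$ conflicting pairs lie in different clusters.

Conflict is a much stronger relation than correlation. In the model of AAIW, neither clustered sampling nor partially clustered assignment creates any conflict. Under fully clustered assignment, two units conflict exactly when they share a cluster.

We call a sequence of designs *locally dependent* if the following hold for constants $d<\infty$ and $\eta>0$.

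- There is a graph on the units, with degrees at most $d$, such that the variables $(R_i,W_i)$ on two disjoint sets with no edge between them are independent.
- Every $\pi_j$ is at least $\eta$, and every $\pi_{jl}$ is either zero or at least $\eta$.

Local dependence implies $\Lambda=O(1)$, so $\sqrt\rho$ is of order $n^{-1/2}$. A unit may itself be a village or a school whose members are sampled and treated together.

### 3.2. The Characterization

**Theorem 1.** *For a locally dependent sequence of designs, the following are equivalent.*

*(i) The sequence is clusterable.*

*(ii) A Neyman standard error exists.*

*(iii) A valid confidence interval with oracle length exists.*

*Moreover, take any sequence with $\Lambda=O(1)$ that is not clusterable, whether or not it is locally dependent. There is a $c>0$ such that no valid interval has length at most $2(1+c)zs+o_p(n^{-1/2})$ along all sequences of bounded populations in which every $\tau_i$ is zero.*

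All proofs are in the Appendix. Under (i), let $n_m$ be the size of cluster $m$ and define
$$Z_m=\sum_{j\in m}\frac{I_jx_j}{\pi_j}-n_m\widehat\tau,$$
where the sum is over the cells of the cluster. A Neyman standard error is the square root of the positive part of
$$
\widehat V=\frac1{n^2}\sum_mZ_m^2+\frac1{n^2}\sum_{\substack{j,l\text{ in different clusters}\\ \pi_{jl}>0}}\frac{I_jI_l}{\pi_{jl}}\,\Omega_{jl}x_jx_l. \tag{1}
$$
The first term is a conventional cluster variance. The second estimates the covariances between clusters, which need not be small.

### 3.3. Discussion

For incompatible cells, $\Omega_{jl}=-1$. The variance therefore contains the terms $-x_jx_l$, which are never observed. Adding the square of a cluster's total effect cancels all such terms within that cluster, and a square can only increase the variance. This is why (1) works.

If the design is not clusterable, then along a subsequence a fixed share of the units forms an expander in the conflict graph: every way of splitting those units separates many conflicting pairs. On an expander, effects can be negatively correlated across conflicts in a way that raises the variance by a fixed proportion. In our construction this changes the distribution of the observed outcomes in at most two directions, and by a bounded amount. No test can consistently separate such populations from populations with no effect.

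The theorem applies directly to spillovers. Assign treatment independently, with a fixed probability in $(0,1)$, on a network with bounded degrees. Suppose outcomes depend only on the treatments of a unit and its neighbors. Let $y_i(w)$ be the outcome when all of them receive $w$, and let $R_i$ indicate that they all receive the same treatment.

**Corollary 1.** *This experiment admits a Neyman standard error if and only if deleting $o(n)$ links can break the network into pieces of size $o(n)$.*

The condition holds for planar networks of bounded degree (Lipton and Tarjan, 1980). It fails for expanders, including typical random regular networks of degree at least three (Hoory, Linial, and Wigderson, 2006). Both kinds of network can be connected, so connectivity of the conflict graph does not decide the question.

## 4. Inference Without Restrictions on Dependence

### 4.1. A Confidence Set for Every Design

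We now drop local dependence. For a candidate value $\theta$ of the average effect, impute all cells by
$$\widehat x_j(\theta)=\frac\theta2+\frac{I_j}{\pi_j}\Big(x_j-\frac\theta2\Big).$$
Draw $\omega^*$ independently from the design, let $\xi^*$ be the corresponding value of $\xi$, and form the simulated error
$$T^*(\theta)=\xi^{*\prime}\widehat x(\theta)/n.$$
Given the data, its standard deviation is $\widehat s(\theta)=s(\widehat x(\theta))$.

The *expected shortfall* of a random variable $V$ is the mean of its upper $\alpha$ tail,
$$\mathrm{ES}_\alpha(V)=\max\{E[fV]:0\le f\le1/\alpha,\ E[f]=1\}.$$
Let $q_\alpha(\theta)$ be the expected shortfall of $|T^*(\theta)|$ given the data. Define the design constant
$$r_\alpha=\frac1n\sup_{\|v\|=1}\mathrm{ES}_\alpha(|\xi'v|)^2.$$
The Cauchy–Schwarz inequality gives $r_\alpha\le\rho/\alpha$.

**Theorem 2.** *Take any design and any population. Let $e_j=x_j-\tau/2$ and $B\ge\max_j|e_j|$. If the design is balanced, it is enough that $B\ge\max_i|\tau_i-\tau|/2$. Then*
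$$\Pr\big(|\widehat\tau-\tau|>q_\alpha(\tau)+Br_\alpha\big)\le\alpha. \tag{2}$$
*The one-sided version, with absolute values removed from both $\widehat\tau-\tau$ and $T^*(\tau)$, also holds. In addition,*
$$E\big[(s-\widehat s(\tau))_+^2\big]\le B^2\rho^2,\qquad E[\widehat s(\tau)^2]=s^2+\frac1{n^2}\sum_{j,l}\Omega_{jl}^2e_je_l. \tag{3}$$

Hence the set $\{\theta:|\widehat\tau-\theta|\le q_\alpha(\theta)+Br_\alpha\}$ covers $\tau$ with probability at least $1-\alpha$ at every sample size. For bounded populations one may take $B=2$.

The price of this generality is the last term in (3). It can be large when some $\pi_j$ are small. Theorem 1 shows that some price is unavoidable for general designs.

### 4.2. The Case of Balanced Designs

In a balanced design, let $U_i(\theta)=y_i(W_i)-\theta(W_i-1/2)$. Then
$$T^*(\theta)=\frac2n\sum_i(2W_i^*-1)U_i(\theta),$$
which has Fisher's randomization distribution under a constant effect $\theta$. The use of that distribution for average effects is understood for specific designs (Wu and Ding, 2021). Chattopadhyay and Imbens (2024) study the bias of its variance. The next result bounds the size of any underestimation, for every balanced design. We write $\|V\|_2=E[V^2]^{1/2}$.

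**Theorem 3.** *Take any balanced design and $B\ge\max_i|\tau_i-\tau|/2$.*

*(a) The standard error $\widehat s=\widehat s(\widehat\tau)$ satisfies*
$$\|(s-\widehat s)_+\|_2\le B\rho+s\sqrt{\rho/2}.$$
*Under constant effects, $\|\widehat s-s\|_2\le s\sqrt{\rho/2}$. Thus $\widehat s$ is a Neyman standard error whenever $\rho\to0$.*

*(b) If $\kappa=\sqrt{r_\alpha/2}<1$, the interval*
$$\widehat\tau\pm\frac{q_\alpha(\widehat\tau)+Br_\alpha}{1-\kappa} \tag{4}$$
*covers $\tau$ with probability at least $1-\alpha$. Under constant effects, $E|q_\alpha(\widehat\tau)-q^\circ|\le\kappa q^\circ$, where $q^\circ=\mathrm{ES}_\alpha(|\widehat\tau-\tau|)$.*

In a balanced design, $\rho\to0$ says exactly that $\widehat\tau$ is consistent in mean square, uniformly over bounded populations. Indeed, $\xi$ then has entries $\pm1$, so
$$\rho^2\le\operatorname{tr}(\Omega^2)/n^2=E[s(\xi)^2]\le\sup_{|x_j|\le1}s(x)^2\le2\rho.$$
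Combining Theorems 1 and 3 singles out the probability one half.

**Corollary 2.** *Fix $\mu\in(0,1)$. Consider all sequences of designs with $\rho\to0$ in which every unit is observed and is treated with probability $\mu$. All of them admit a Neyman standard error if and only if $\mu=1/2$.*

### 4.3. Discussion

Consider AAIW's model with the whole population observed. Let the cluster assignment probabilities have mean $1/2$ and known variance $\sigma^2$. Cluster sizes are unrestricted. With $U_i=U_i(\widehat\tau)$,
$$\widehat s^{\,2}=\frac4{n^2}\Big\{(1-4\sigma^2)\sum_iU_i^2+4\sigma^2\sum_m\Big(\sum_{i\in m}U_i\Big)^2\Big\}.$$
Let $\bar\tau_m$ be the average effect in cluster $m$. By (3), the bias of $\widehat s(\tau)^2$ is
$$\frac{1-16\sigma^4}{n^2}\sum_i(\tau_i-\tau)^2+\frac{16\sigma^4}{n^2}\sum_mn_m^2(\bar\tau_m-\tau)^2.$$
AAIW show that the conventional cluster variance has large-sample bias $n^{-2}\sum_mn_m^2(\bar\tau_m-\tau)^2$. Here that term is multiplied by $16\sigma^4$, which is below $0.0002$ at the value $\sigma=0.057$ of their baseline simulation.

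The remainder in (4) has the right order in cluster experiments. With $G$ equal clusters assigned by independent fair coins, $r_\alpha\le4\log(2/\alpha)/G$ (see Section A.5). Let $u$ be the largest integer with $2^{-u}>\alpha$, and suppose $G\ge u$. Set $y_i(1)=1$ in $u$ clusters and all other outcomes to zero. With probability above $\alpha$, only zeros are observed. Then $q_\alpha(\widehat\tau)=0$ while the error is $u/G$, so a remainder of order $\log(1/\alpha)/G$ is needed.

For a normal distribution and $\alpha=0.05$, the leading term in (4) is $2.34$ standard deviations rather than $1.96$. One might hope to use the normal quantile whenever the simulated distribution looks normal. For one-sided bounds, we show that no value below the expected shortfall is safe.

**Proposition 1.** *Let $\alpha<1/2$, let $Z$ be standard normal, and let $c<\mathrm{ES}_\alpha(Z)$. There is a sequence of balanced designs and populations, not required to be bounded, with $\tau=0$ and $r_\alpha\max_i|\tau_i|\to0$, that has the following property. On events of fixed probability greater than $\alpha$, the conditional distribution of $T^*(\tau)$ converges to that of $Z$, and yet $\widehat\tau-\tau>c$.*

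## 5. Implications for Practice

A researcher with a known, locally dependent design should first list the pairs of potential outcomes that could never have been observed together. Clusters should be drawn around those pairs. The remaining correlation between clusters can be estimated, as in (1).

If no such clusters exist, as in a spillover experiment on a well-mixed network, any standard error that is asymptotically exact under constant effects gives a normal interval that undercovers for some populations. Testing for heterogeneity first does not help. The researcher must accept a conservative interval or restrict the heterogeneity by assumption.

A researcher who controls assignment, observes all units, and has no spillovers has a new reason to treat each unit with probability one half. Any clustering, spacing, or rerandomization scheme that preserves this probability and keeps the estimator uniformly consistent comes with the standard error of Theorem 3. If $\widehat\tau$ is asymptotically normal and $B\rho=o(s)$, the usual critical value applies. When normality is in doubt, Theorem 2 still gives coverage.

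## 6. Conclusion

Among locally dependent designs, the existence of clusters that contain the conflicts is exactly what allows inference to be both robust to heterogeneous effects and sharp under constant effects. In balanced designs, consistency of the estimator is enough for a Neyman standard error.

Our results take the design as known. The constant $c$ in Theorem 1 may be small, and we have not determined its best value. We also do not characterize the unbalanced designs with growing dependence that admit a Neyman standard error, although Theorem 2 provides valid inference for them.

## Appendix

### A.1. Standard results

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf 1$ for a vector of ones. We use four known facts.

*Normal approximation* (Chen and Shao, 2004, Theorem 2.7). Consider a sum of $n$ uniformly bounded, centered variables with a dependency graph of bounded degree. If the sum has standard deviation $\varsigma$, its standardized distribution is within $O(n/\varsigma^3)$ of the standard normal in Kolmogorov distance.

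*Cheeger's inequality* (Mohar, 1989). Suppose a graph has degrees at most $D$, and at least $\phi|T|$ edges leave every set $T$ containing at most half the vertices. Then the second smallest eigenvalue of its Laplacian is at least $\phi^2/(2D)$.

*The Gaussian Poincaré inequality.* If $g\sim N(0,K)$ and $F$ is Lipschitz, then $\operatorname{var}F(g)\le\|K\|\,E\|\nabla F(g)\|^2$.

*The entropy bound.* For any event $A$, $P_1(A)\log(1/P_0(A))\le\mathrm{KL}(P_1\|P_0)+\log2$.

### A.2. Theorem 1: sufficiency

**(i) implies (ii).** Take partitions as in the definition of clusterability, so that $\sum_mn_m^2=o(n^2)$. Put
$$\varepsilon_m=\sum_{j\in m}\xi_jx_j,\qquad \widetilde\varepsilon_m=\varepsilon_m-n_m(\widehat\tau-\tau),\qquad b_m=\sum_{i\in m}(\tau_i-\tau).$$
Then $Z_m=\widetilde\varepsilon_m+b_m$.

Each product $\xi_j\xi_l$ is correlated with only $O(1)$ products $\xi_{j'}\xi_{l'}$. To see this, measure the distance between cells by that between their units in the dependency graph. Suppose $j'$ is at distance more than two from both $j$ and $l$. If $l'$ is within distance one of $j'$, the two products are independent. Otherwise, $\xi_{j'}$ has mean zero and is independent of the other three factors. The covariance is zero in both cases, and the same applies with $j'$ and $l'$ exchanged.

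The sum $\|\varepsilon\|^2$ has $4\sum_mn_m^2$ bounded terms of this kind, so its variance is $o(n^2)$. Its mean is $O(n)$. Also, $\|\widetilde\varepsilon-\varepsilon\|^2=(\widehat\tau-\tau)^2\sum_mn_m^2=o_p(n)$. Therefore
$$\|\widetilde\varepsilon\|^2=\sum_{j,l\text{ in the same cluster}}\Omega_{jl}x_jx_l+o_p(n). \tag{A.1}$$

Under constant effects $b=0$, so $Z=\widetilde\varepsilon$. If $b\ne0$, let $a=b/\|b\|$. Projecting orthogonally to $a$ gives
$$\|Z\|^2\ge\|\widetilde\varepsilon\|^2-(a'\widetilde\varepsilon)^2.$$
The last term is $o_p(n)$, because $E[(a'\varepsilon)^2]\le2\Lambda\max_mn_m=o(n)$.

The second sum in (1) has $O(n)$ nonzero terms. Each is bounded and is independent of all but $O(1)$ of the others. The sum therefore equals its mean plus $O_p(\sqrt n)$. That mean is the between-cluster part of $x'\Omega x$, apart from $o(n)$ bounded terms that come from incompatible cells.

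Together with (A.1), this gives $\widehat V\ge s^2-o_p(1/n)$, and $\widehat V=s^2+o_p(1/n)$ under constant effects. Taking square roots of positive parts proves (ii).

**(ii) implies (iii).** By uniformity, there are numbers $\delta\to0$ such that $\sup_x\Pr(\widehat s<s-\delta n^{-1/2})\to0$, where the supremum is over bounded populations. The interval
$$\widehat\tau\pm\big\{z(\widehat s+\delta n^{-1/2})+n^{-0.55}\big\}$$
has oracle length. If $s\ge n^{-0.6}$, the normal approximation error is $O(n/(ns)^3)=o(1)$. If $s<n^{-0.6}$, Chebyshev's inequality gives $\Pr(|\widehat\tau-\tau|>n^{-0.55})\le n^{-0.1}$. So the interval is valid. ∎

### A.3. Theorem 1: necessity

We prove the last statement of the theorem, which also shows that (iii) implies (i). Suppose $\Lambda\le\bar\Lambda$. Then $1/\pi_j=1+\Omega_{jj}\le1+\bar\Lambda$. The number of cells incompatible with $j$ is at most $\sum_l\Omega_{jl}^2\le\bar\Lambda^2$. Hence the conflict graph has degrees at most $D=2\bar\Lambda^2$.

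Since the sequence is not clusterable, there are an $\epsilon\in(0,1)$ and a subsequence along which every partition into sets of size at most $\epsilon n$ separates more than $\epsilon n$ conflicting pairs. We work along this subsequence. All constants chosen below are independent of $n$.

**Step 1: finding an expander.** We use recursive sparse cuts, as in Kannan, Vempala, and Vetta (2004). Let $\phi=\epsilon/(1+\log_2(1/\epsilon))$, and start with all units in one set. Whenever a set $U$ with $|U|>\epsilon n$ has a nonempty subset $T$ with $|T|\le|U|/2$ and fewer than $\phi|T|$ edges to $U\setminus T$, split off $T$. Charge $\phi$ to each unit in $T$.

Each time a unit is charged, its set at least halves. So it is charged at most $1+\log_2(1/\epsilon)$ times, and at most $\epsilon n$ edges are cut in total. The final partition must therefore contain a set $U$ with $|U|>\epsilon n$ that cannot be split.

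Let $L$ be the Laplacian of the conflict graph restricted to $U$. By Cheeger's inequality, its second smallest eigenvalue is at least $2\gamma$, where $\gamma=\phi^2/(4D)$.

**Step 2: two covariance matrices.** Let $K_0$ be block diagonal over units, with blocks $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. A vector drawn from $N(0,K_0)$ has all unit-level effects equal to zero.

Define a symmetric matrix $\Delta$ on the cells as follows.

- For each conflicting pair in $U$, choose one incompatible pair of cells $j,l$, one from each unit, and set $\Delta_{jl}=\Delta_{lj}=-1$.
- For each $i\in U$, set both entries linking $(i,1)$ and $(i,0)$ to $(L_{ii}-\gamma)/2$.
- Set all other entries to zero.

Thus $\Delta$ is supported on incompatible pairs. Summing the entries in each of its $2\times2$ blocks on $U$ gives the matrix $L-\gamma\,\mathrm{Id}$. In particular,
$$\mathbf 1'\Delta\mathbf 1=-\gamma|U|. \tag{A.2}$$
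Let $v$ equal $1/(2\sqrt{|U|})$ on the cells of $U$ and zero elsewhere, and put $\Gamma=\Delta+2\gamma vv'$. The absolute row sums of $\Delta$ are bounded and $\|v\|^2=1/2$. So $\|\Delta\|$ and $\|\Gamma\|$ are at most some constant $C$.

We claim that $K_0+t\Gamma$ is positive semidefinite for small $t>0$. It suffices to consider vectors $p$ supported on the cells of $U$. Write $p=p_++p_-$, where $p_+$ takes a common value $a_i$ on the two cells of unit $i$, and $p_-$ takes opposite values on them. Then $p'K_0p=2\|p_-\|^2$. By the spectral gap,
$$p_+'\Gamma p_+=a'(L-\gamma\,\mathrm{Id})a+\frac{2\gamma}{|U|}\Big(\sum_ia_i\Big)^2\ge\gamma\|a\|^2=\frac\gamma2\|p_+\|^2.$$
It follows that
$$p'\Gamma p\ge\frac\gamma2\|p_+\|^2-2C\|p_+\|\|p_-\|-C\|p_-\|^2\ge-\Big(C+\frac{2C^2}\gamma\Big)\|p_-\|^2.$$
The claim therefore holds if $t(C+2C^2/\gamma)\le2$. Fix such a $t>0$ that also satisfies $2C^2t\le\gamma\epsilon/4$.

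Let $\nu=t\gamma\epsilon/4$, $h_j=1/\pi_j$, and $\bar h=\sum_jh_j/n\le2(1+\bar\Lambda)$. Define
$$K_1=K_0+t\Gamma+\frac{hh'}{\nu n}.$$
This is a covariance matrix with $\|K_1\|=O(1)$. Under $P_0$ and $P_1$, draw $g$ from $N(0,K_0)$ and $N(0,K_1)$ respectively, independently of $\omega$ and of any simulation noise.

**Step 3: the data cannot separate the two.** Let $S$ be the set of observed cells. Almost surely it contains no incompatible pair, so $(K_0)_{SS}=\mathrm{Id}$ and $\Delta_{SS}=0$. Hence
$$(K_1)_{SS}=\mathrm{Id}+2t\gamma\,v_Sv_S'+\frac{h_Sh_S'}{\nu n}.$$
The added matrix is positive semidefinite and has bounded trace. Given $\omega$, the Kullback–Leibler divergence of the $P_1$ law of $g_S$ from its $P_0$ law is at most half that trace. By the entropy bound, events determined by $\omega$, $g_S$, and the simulation noise that have $P_0$-probability tending to zero also have $P_1$-probability tending to zero.

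**Step 4: the average effect is harder to predict under $P_1$.** Let $\Theta=\mathbf 1'g/\sqrt n$. Under $P_1$, and given $(\omega,g_S)$, it is normal with variance
$$\mathcal V=\min_a\ (a-\mathbf 1)'K_1(a-\mathbf 1)/n,$$
where $a$ ranges over vectors supported on $S$. The vector $\mathbf 1+\xi$ equals $h$ on $S$ and zero elsewhere. So we may write $a=\mathbf 1+\xi+b$, with $b$ supported on $S$. Put $u=h'(\xi+b)/n$.

Using $K_0\mathbf 1=0$, $\Delta_{SS}=0$, and (A.2), we obtain
$$
\begin{aligned}
(a-\mathbf 1)'K_0(a-\mathbf 1)&=\|a\|^2=n\bar h-h'\xi+2nu+\|b\|^2,\\
(a-\mathbf 1)'\Delta(a-\mathbf 1)&=\gamma|U|-2\,\mathbf 1'\Delta\xi-2\,\mathbf 1'\Delta b.
\end{aligned}
$$
Dropping the nonnegative term in $vv'$ gives
$$
\frac{(a-\mathbf 1)'K_1(a-\mathbf 1)}n\ge\bar h+t\gamma\epsilon+\Big(2u+\frac{u^2}\nu\Big)+\frac{\|b\|^2-2t\,\mathbf 1'\Delta b}n-\frac{(h+2t\Delta\mathbf 1)'\xi}n.
$$
The term in $u$ is at least $-\nu$. The term in $b$ is at least $-t^2\|\Delta\mathbf 1\|^2/n\ge-2C^2t^2\ge-\nu$. The last term does not depend on $a$, and it has mean zero and variance $O(1/n)$. Since $t\gamma\epsilon=4\nu$,
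$$\mathcal V\ge\bar h+2\nu-o_p(1). \tag{A.3}$$

**Step 5: bounded populations and coverage.** By continuity and compactness, there is a $c>0$ such that, for all $y\in[0,2(1+\bar\Lambda)]$,
$$2\Phi\Big(\frac{(1+c)z\sqrt y+2c}{\sqrt{y+\nu}}\Big)-1\le1-\alpha-2c. \tag{A.4}$$
Let $\widetilde g_j=\max(-M,\min(g_j,M))$, and take the bounded population $x=\widetilde g/M$.

The difference $\Theta-M\sqrt n\,\tau=n^{-1/2}\sum_j(g_j-\widetilde g_j)$ has mean zero by symmetry. By the Poincaré inequality, its variance under $P_1$ is at most
$$\frac{\|K_1\|}n\sum_jP_1(|g_j|>M)\le\frac{2\|K_1\|^2}{M^2}.$$
Fix $M$ so large that
$$P_1\big(|\Theta-M\sqrt n\,\tau|>c\big)\le c. \tag{A.5}$$

Under $P_0$, every unit-level effect in $x$ is zero. The covariance of $\widetilde g$ is $K_0$ times a number at most one, and $\operatorname{tr}(\Omega K_0)=n\bar h$. So $\sqrt n\,s(\widetilde g)$ has second moment at most $\bar h$. It is a $\sqrt{\Lambda/n}$-Lipschitz function of $g$, so its variance is $O(1/n)$. Thus $M\sqrt n\,s(x)\le\sqrt{\bar h}+o_p(1)$ under $P_0$.

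Now suppose that an interval has length at most $2(1+c)zs+o_p(n^{-1/2})$ along all bounded sequences with zero effects. Multiply its endpoints by $M\sqrt n$. By uniformity, the rescaled half-length is at most $(1+c)z\sqrt{\bar h}+c$ with $P_0$-probability tending to one. By Step 3, the same is true under $P_1$.

If the interval covers $\tau$ and the event in (A.5) does not occur, then $\Theta$ lies within distance $c$ of the rescaled interval. That interval is determined by $(\omega,g_S)$ and the simulation noise. Among intervals of a given length, a normal distribution puts the most mass on the one centered at its mean. So (A.3)–(A.5) bound the coverage under $P_1$ by
$$(1-\alpha-2c)+c+o(1).$$
This is an average over bounded populations. Some sequence of bounded populations therefore has coverage at most $1-\alpha-c+o(1)$ along the subsequence, and the interval is not valid. ∎

### A.4. The corollaries

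**Corollary 1.** The design is locally dependent, with dependency graph joining units at network distance at most two. Two units conflict exactly when their closed neighborhoods intersect, which again means distance at most two.

For any partition, each cut link is a separated conflict. Conversely, each separated conflict has a connecting path of length at most two that contains a cut link, and each link lies on $O(1)$ such paths. The two counts are therefore of the same order, and Theorem 1 applies. If outcomes under mixed exposure are also recorded, setting them to zero leaves the argument of Section A.3 unchanged. ∎

**Corollary 2.** For $\mu=1/2$, apply Theorem 3. Otherwise, by exchanging the labels of the arms, assume $\mu<1/2$. Choose an integer $\ell$ with $(1-1/\ell)/2\ge\mu$.

Take 3-regular graphs on $N\to\infty$ vertices in which at least $\phi_0|T|$ edges leave every set $T$ with $|T|\le N/2$, for a fixed $\phi_0>0$. Such graphs exist (Hoory, Linial, and Wigderson, 2006). Place a unit, called a hub, at each vertex, and place $\ell$ further units in a line along each edge. Assign treatment as follows.

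1. Mark each hub independently with probability one half.
2. Independently on each edge, choose one of its $\ell$ units uniformly and leave it unmarked.
3. Starting from the status of each hub and moving toward the chosen unit, alternate between marked and unmarked.
4. Each unit is now marked with probability $1/2$ or $(1-1/\ell)/2$. Treat the marked units independently, with the probabilities that make $\Pr(W_i=1)=\mu$.

Each treatment depends on a bounded number of independent choices. Each choice affects a bounded number of units and comes from a fixed finite list of finite distributions. So the design is locally dependent, and $\rho\to0$. Adjacent units are never both treated, so they conflict.

In any partition with clusters of size $o(n)$, some union of clusters contains between $N/4$ and $N/2$ hubs. At least $\phi_0N/4$ edges leave this set of hubs. Along each of them, two adjacent units lie in different clusters. Since $n=N(1+3\ell/2)$, the design is not clusterable. By Theorem 1, it has no Neyman standard error. ∎

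### A.5. Theorems 2 and 3

**Theorem 2.** Let $X(\omega)=\widehat\tau-\tau$, and let $E^*$ denote expectation over $\omega^*$. Since $\widehat x_j(\tau)=x_j+\xi_je_j$,
$$T^*(\tau)=X(\omega^*)+H(\omega,\omega^*),\qquad H(\omega,\omega^*)=\frac1n\sum_je_j\xi_j\xi_j^*.$$
In a balanced design, $\xi_j\xi_j^*$ is the same for both cells of a unit. We may then replace both values of $e_j$ by their average, $(\tau_i-\tau)/2$, without changing $H$. So under either condition on $B$, for any functions $f_1,f_2$,
$$
\big|EE^*[f_1(\omega)f_2(\omega^*)H]\big|=\frac1n\Big|\sum_je_jE[f_1\xi_j]E[f_2\xi_j]\Big|\le\frac Bn\,\|E[f_1\xi]\|\,\|E[f_2\xi]\|. \tag{A.6}
$$
Because $\|E[f\xi]\|=\sup_{\|v\|=1}E[f\,\xi'v]$, this norm is always at most $\sqrt\Lambda\,\|f\|_2$. It is at most $\sqrt{nr_\alpha}$ if $|f|\le1/\alpha$ and $E|f|=1$.

To prove (2), we evaluate the simulated distribution on the failure event itself. The device resembles the treatment of "strange" points by Barber et al. (2021). Let $A$ be the event in (2), and suppose $\Pr(A)>\alpha$. Put
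$$f=\operatorname{sign}(X)1_A/\Pr(A).$$
Then $|f|\le1/\alpha$ and $E|f|=1$. By the definition of expected shortfall, for every $\omega$,
$$q_\alpha(\tau)\ge E^*[f(\omega^*)T^*(\tau)]=E[fX]+E^*[f(\omega^*)H].$$
On $A$ we have $|X|>q_\alpha(\tau)+Br_\alpha$. Multiply by $|f(\omega)|$, take expectations, and use $|f||X|=fX$ to get
$$E[fX]>E[fX]+EE^*\big[|f(\omega)|f(\omega^*)H\big]+Br_\alpha.$$
By (A.6), the right side is at least $E[fX]$, a contradiction. For the one-sided version, repeat the argument with $f=1_A/\Pr(A)$.

The first part of (3) is trivial if $s=0$. Otherwise take $f=X/s$, so that $\|f\|_2=1$, and let $u(\omega)=E^*[f(\omega^*)H]$. The Cauchy–Schwarz inequality gives
$$\widehat s(\tau)\ge E^*[f(\omega^*)T^*(\tau)]=s+u.$$
Applying (A.6) to $u$ and $f$ yields $\|u\|_2^2\le B\rho\|u\|_2$, as required.

For the second part, $H$ has mean zero given $\omega^*$. Hence $E[\widehat s(\tau)^2]=s^2+EE^*[H^2]$, and expanding the square gives the formula. ∎

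**Theorem 3.** We have $T^*(\theta)-T^*(\theta')=(\theta'-\theta)\,\xi^{*\prime}\xi/(2n)$, and $\|\xi\|^2=2n$ in a balanced design. Both the standard deviation and $\mathrm{ES}_\alpha(|\cdot|)$ are seminorms, so
$$|\widehat s(\widehat\tau)-\widehat s(\tau)|\le\sqrt{\rho/2}\,|X|,\qquad|q_\alpha(\widehat\tau)-q_\alpha(\tau)|\le\kappa|X|. \tag{A.7}$$
Under constant effects $H=0$, so $\widehat s(\tau)=s$ and $q_\alpha(\tau)=q^\circ$.

The inequalities in (a) now follow from (3), (A.7), and $\|X\|_2=s$. For bounded populations, we may take $B=2$ and have $s\le\sqrt{2\rho}$. Both bounds are then at most $3\rho$, which is $o(\sqrt\rho)$ when $\rho\to0$.

For (b), with probability at least $1-\alpha$,
$$|X|\le q_\alpha(\tau)+Br_\alpha\le q_\alpha(\widehat\tau)+\kappa|X|+Br_\alpha.$$
Rearranging gives (4). The last claim follows from (A.7) and $E|X|\le q^\circ$. ∎

**The bound on $r_\alpha$ in Section 4.3.** For a unit vector $v$, the variable $V=\xi'v$ is a weighted sum of independent signs with variance at most $\Lambda$. For $f$ as in the definition of expected shortfall and $\lambda>0$, Jensen's inequality gives
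$$\exp(\lambda E[f|V|])\le E[fe^{\lambda|V|}]\le(2/\alpha)e^{\lambda^2\Lambda/2}.$$
Optimizing over $\lambda$ yields $r_\alpha\le2\rho\log(2/\alpha)$, and here $\rho=2/G$.

### A.6. Proposition 1

Choose a rational $\beta\in(\alpha,1/2)$ with $c_0=\mathrm{ES}_\beta(Z)>c$, and let $c_1=-\beta c_0/(1-\beta)$. These are the means of $Z$ on its upper $\beta$ tail and on the complement. Let $F_0$ and $F_1$ be the two conditional distributions, each centered at its mean.

The design draws $t\in\{0,1\}$ with $\Pr(t=0)=\beta$. Independently, it draws $a$ uniformly from $\mathbb F_2^k$. Let $N=2^k\to\infty$. There are two groups of units.

*The first group* has a fixed number $J$ of units. If $t=0$, all are treated. If $t=1$, a uniformly chosen fraction $(1-2\beta)/(2-2\beta)$ is treated, with $J$ chosen to make the count an integer. Each unit is treated with probability one half. Set $y_i(1)=y_i(0)=nc_0/(2J)$. This group contributes $c_t$ to $X$.

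*The second group* has units $(v,b)$, with $v\in\mathbb F_2^k\setminus\{0\}$ and $b\in\mathbb F_2$, and
$$2W_{(v,b)}-1=(-1)^{a\cdot v+tb}.$$
These units are also treated with probability one half. Treatments are uncorrelated between different values of $v$ and between the groups. Hence $\Lambda=O(1)$ and $r_\alpha=O(1/N)$.

Choose functions $f_0,f_1$ on $\mathbb F_2^k$ that vanish at zero, sum to zero, have empirical distributions converging to $F_0$ and $F_1$, and satisfy
$$\max_v\Big|\sum_hf_r(h)(-1)^{h\cdot v}\Big|=o(N),\qquad r=0,1.$$
To obtain them, draw the values at $h\ne0$ independently from $F_r$ and subtract their average. Since $F_r$ is sub-Gaussian, a union bound makes the displayed maximum $O_p(\sqrt{N\log N})$.

In the second group, set $y_i(1)=-y_i(0)=\tau_i/2$, where
$$\tau_{(v,b)}=\frac n{2N}\sum_h\big(f_0(h)+(-1)^bf_1(h)\big)(-1)^{h\cdot v}.$$
This group contributes nothing to $X$, and $r_\alpha\max_i|\tau_i|\to0$. The formula vanishes at $v=0$, so Fourier inversion gives $\tau=f_0(0)=0$ and
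$$T^*(\tau)=c_{t^*}+f_{t+t^*}(a+a^*),$$
with additions modulo two.

On the event $t=0$, which has probability $\beta>\alpha$, we have $X=c_0>c$. On the same event, the conditional distribution of $T^*(\tau)$ converges to the mixture of $F_0$ shifted by $c_0$ and $F_1$ shifted by $c_1$, with weights $\beta$ and $1-\beta$. That mixture is the standard normal distribution. ∎
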